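# Forced Detours of a Communication-Free Multi-Agent Controller and the Carleson–Jones Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In the communication-free controller of Guo, Tumova and Dimarogonas, each of $N$ planar agents pulls a connected team toward its own goal. We determine the exponent of the distance that the team may travel before a first goal is reached. It is the Carleson–Jones exponent $\gamma$ of the coefficient problem for univalent functions, known to satisfy $0.23<\gamma<1/4$.

Fix $\eta,\delta\in(0,1)$. Let $N$ be large, and let the workspace radius $c_{\max}$ exceed the sensing and goal radii by a sufficiently large power of $N$. We place the goals so that the centroid travels at least $N^{\gamma-\eta}c_{\max}$. This happens for every admissible value of the design parameter, and from every connected initial state whose centroid is within $(1-\delta)c_{\max}$ of the center.

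Conversely, for every placement and almost every initial centroid in the workspace, the distance is $O(N^{\gamma+\eta}c_{\max})$ once the design parameter is small enough. Along the way we show that the longest steepest-descent path of the modulus of a degree-$N$ polynomial in the unit disk has length $N^{\gamma+o(1)}$.

**Keywords:** Multi-Agent Systems; Potential Fields; Lower Bounds; Steepest Descent; Integral Means Spectrum.

## 1. Introduction

Agents that must stay close to one another while serving private goals have to settle which goal is visited next. With communication they can elect a leader and follow it [12]. Guo, Tumova and Dimarogonas [13] proposed to let the dynamics decide. Every active agent is attracted to its goal by a potential that is logarithmic at long range, while a second potential holds the team together. The goal potential is superharmonic away from the goal, which rules out stable compromises, as in the associative memories of [10].

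The convergence theorem of [13] states that, from almost every initial state, some goal is reached in finite time. Its case study measures efficiency by the distance travelled between goals, but no bound on that distance is given. Since each agent pulls straight at its goal and there are no obstacles, one might expect a constant multiple of the workspace radius, at least for typical initial states.

The team approximately follows a steepest-descent path of $|P|$, where $P$ is the complex polynomial whose zeros are the goals. The best earlier upper bound that we know for such paths is linear in the degree and comes from the Crofton formula, see Roy [17]. Bounds for gradient lines of general real polynomials are given in [9]. For a related problem of Erdős on shortest paths inside lemniscates, Pendyala [14] proved the bounds $c\sqrt{\log N}$ and $\pi N$. His lower bound also yields descent paths of length $c\sqrt{\log N}$, for polynomials with no zeros in the open unit disk.

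We show that the true order for descent paths is $N^{\gamma+o(1)}$, where $\gamma$ is the exponent of Carleson and Jones [8]. The same constant is known to govern Littlewood's problem on spherical derivatives of polynomials [3, 5]. Our results are the following.

- **Lower bound (Theorem 4).** In a polynomially large workspace, one placement of the goals forces a detour of factor $N^{\gamma-\eta}$ from every starting point outside a thin rim. No tuning of the controller avoids it.
- **Upper bound for polynomials (Theorem 8).** Descent paths of any polynomial of degree $N$ have length $O(N^{\gamma+\eta})$ in any unit disk. This also covers paths that deviate from the steepest direction by at most a fixed acute angle.
- **Upper bound for the controller (Theorem 9).** For almost every starting point, the detour factor is $O(N^{\gamma+\eta})$ as the design parameter tends to zero.

Sec. 2 collects tools and Sec. 3 states the problem. Sec. 4 contains the proofs, and Sec. 5 lists what remains open.

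## 2. Preliminaries

We identify the plane with $\mathbb C$. We write $B(z,s)$ for an open disk, $\mathbb D=B(0,1)$ and $\mathbb T=\partial\mathbb D$. Positive constants $c,C$ may change from line to line and may depend on the fixed parameters $\eta,\delta$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.

Let $\Sigma$ be the class of univalent functions $\phi(z)=z+O(1)$ on $|z|>1$. Define

$$
\Lambda(n)=\sup_{\phi\in\Sigma}\operatorname{length}\phi(e^{1/n}\mathbb T),\qquad
\gamma=\limsup_{n\to\infty}\frac{\log\Lambda(n)}{\log n}.
$$

This is the Carleson–Jones exponent, equal to the value at $1$ of the universal integral means spectrum of bounded univalent functions [8]. It is known that $\gamma>0.23$ [4], and the recent preprint [5] shows $\gamma<1/4$. Our proofs use only the definition and the classical bounds $0<\gamma\le1/2$.

We use the following standard facts [1, 15, 16].

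**(F1) Koebe and Grunsky.** If $f$ is univalent on $B(z,s)$, its image contains $B(f(z),s|f'(z)|/4)$. For $|w-z|=ts$ with $t<1$,

$$
\frac{1-t}{(1+t)^3}\le\left|\frac{f'(w)}{f'(z)}\right|\le\frac{1+t}{(1-t)^3}.
$$

If $\phi\in\Sigma$ omits $0$, then $|\phi(z)|\le4|z|$ and $|\log(\phi(z)/z)|\le-2\log(1-1/|z|)$.

**(F2) Bernstein–Walsh.** Let $K$ be a compact subset of a Jordan domain $D$. Every analytic function bounded by $2$ on $D$ is within $Ce^{-cd}$, on $K$, of a polynomial of degree at most $d$. The constants depend only on $K$ and $D$.

**(F3) Beurling.** Let $v\le M$ be subharmonic on $B(0,R)$, where $M\ge0$. If $v\le0$ on a curve from $0$ to the boundary, then $v(z)\le CM\sqrt{|z|/R}$, with $C$ absolute.

**(F4) Ahlfors–Bers and Stoilow.** Let $\mu_\lambda\in L^\infty$ depend holomorphically on $\lambda$, vanish outside $B(0,R)$ and satisfy $\|\mu_\lambda\|_\infty<1$. Then $\bar\partial h=\mu_\lambda\partial h$ has a unique quasiconformal solution $h_\lambda(z)=z+O(1/z)$. It is holomorphic in $\lambda$, is conformal on open sets where $\mu_\lambda=0$, and maps $B(0,R)$ into $B(0,2R)$. Every locally Lipschitz solution is an entire function composed with $h_\lambda$.

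## 3. Problem Formulation

### 3.1 Agent Dynamics and Network Structure

We use the model of [13]. Agent $i\in\{1,\dots,N\}$ has position $x_i\in\mathbb C$ and sensing radius $r$. The graph $G(0)$ joins agents at distance less than $r$ and is assumed connected. Later, $G(t)$ gains an edge when two agents come within a fixed distance smaller than $r$. Let $\mathcal N_i(t)$ be the set of neighbors of agent $i$.

An *active* agent has $b_i=1$ and a goal center $c_i$. A *passive* agent has $b_i=0$. With $p_i=x_i-c_i$, the closed loop is

$$
\dot x_i=-b_id_ip_i-\sum_{j\in\mathcal N_i(t)}h_{ij}(x_i-x_j),\tag{1}
$$

$$
d_i=\frac{\varepsilon^3}{(|p_i|^2+\varepsilon)^2}+\frac{\varepsilon^2}{2(|p_i|^2+\varepsilon)},\qquad
h_{ij}=\frac{r^2}{(r^2-|x_i-x_j|^2)^2}.
$$

By [13, Theorem 1], no edge is ever lost. In particular, the team has diameter less than $Nr$ at all times. This is the only result of [13] that we use.

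### 3.2 Task Specifications

The goal region of an active agent is a closed disk of radius at least $r_{\min}$ centered at $c_i$. As in [13], we require

$$
|c_i|<c_{\max},\qquad |c_i-c_j|>2r_{\min}\quad(i\ne j).\tag{2}
$$

We call $B(0,c_{\max})$ the workspace. We allow any design parameter $0<\varepsilon\le r_{\min}^2$, which includes all values admitted in [13].

Both switching protocols of [13] start with all agents active, and neither changes a mode or a goal until an agent reaches its goal region. Our lower bound therefore applies to both, already when each task is a single LTL formula of the form "eventually provide this service".

### 3.3 Problem Statement

Let $y=\frac1N\sum_ix_i$ be the centroid. Let $T_f\in[0,\infty]$ be the first time at which an active agent is in its goal region, and put

$$
\ell=\int_0^{T_f}|\dot y|\,dt .
$$

The average distance travelled by the agents up to $T_f$ is at least $\ell$.

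**Problem 1.** Start the team gathered at a uniformly random point of the workspace. Determine the growth of

$$
\mathcal L(N)=\sup\ \inf_{0<\varepsilon\le r_{\min}^2}\ \frac{\operatorname{median}(\ell)}{c_{\max}},
$$

where the supremum is over $r$, $r_{\min}$, $c_{\max}$, nonempty sets of active agents, and goals satisfying (2).

This formulation favors the designer, who may tune $\varepsilon$ after seeing the goals and may ignore half of the starting points.

## 4. Solution

The solution has three parts: (i) a reduction of the centroid's motion to a polynomial gradient flow; (ii) a goal placement that steers this flow along a fractal curve; and (iii) a matching bound for all polynomials.

### 4.1 Motion of the Centroid

Set

$$
z=\frac{y}{c_{\max}},\qquad \tau=\frac{\varepsilon^2t}{2Nc_{\max}^2},\qquad
P(z)=\prod_{i:\,b_i=1}\Big(z-\frac{c_i}{c_{\max}}\Big),\qquad
\Delta=\max_i\frac{|x_i-y|}{c_{\max}}.
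$$

The gradient of $\log|P|$ is $\overline{P'/P}$.

**Lemma 1.** *Whenever $z$ is at distance at least $\varrho$ from the zeros of $P$ and $\Delta\le\varrho/2$,*

$$
\Big|\frac{dz}{d\tau}+\overline{P'(z)/P(z)}\Big|\le N\Big(\frac{2\Delta}{\varrho^2}+\frac{8\varepsilon}{c_{\max}^2\varrho^3}\Big).\tag{3}
$$

*Proof.* The coupling terms cancel when (1) is summed, so $dz/d\tau=-c_{\max}\sum_i2b_id_ip_i/\varepsilon^2$. Direct computation gives

$$
\Big|\frac{2d_ip_i}{\varepsilon^2}-\frac1{\bar p_i}\Big|=\frac{\varepsilon\,\big||p_i|^2-\varepsilon\big|}{|p_i|(|p_i|^2+\varepsilon)^2}\le\frac{\varepsilon}{|p_i|^3}.
$$

Finally, $|p_i|\ge c_{\max}\varrho/2$, and hence $c_{\max}|1/p_i-1/(y-c_i)|\le2\Delta/\varrho^2$. ∎

### 4.2 Goal Placement with a Forced Detour

Throughout this part, $\eta$ and $\delta$ are fixed and, without loss of generality, small.

#### 4.2.1 A Long Boundary

We first build a nearly round domain with a long boundary, whose Riemann map is very close to a polynomial of degree less than $N$. The domain is a conformal snowflake, a construction of Pommerenke developed by Beliaev and Smirnov [4]. We additionally need to control its interior conformal map. Faber polynomials were used for a related purpose in [14].

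**Lemma 2.** *There is $C_0$ such that the following holds for all large $N$, with $\beta=N^{-C_0}$. There are a univalent function $f$ on $(1+\beta)\mathbb D$ with $f(0)=0$, and a polynomial $F_*$ of degree at most $N^{1-\eta}$, such that:*

*(I) $\mathbb D\subset f(\mathbb D)$ and $|f|<1+\delta$;*

*(II) $f(\mathbb T)$ has length at least $N^{\gamma-4\eta}$;*

*(III) $F_*(f(\zeta))-\zeta$ is negligible, uniformly on $(1+\beta)\mathbb D$.*

*Proof.* **Building block.** Choose a large integer $m$ and $\phi\in\Sigma$ with $\operatorname{length}\phi(e^{1/m}\mathbb T)\ge m^{\gamma-\eta}$. Translate $\phi$ so that it omits $0$. Put $a=1/(2m)$ and

$$
\psi(w)=w+\log\frac{\phi(e^{w+2a})}{e^{w+2a}}+3\log(4m),\qquad \operatorname{Re}w>-a .
$$

This map is univalent and commutes with translation by $2\pi\mathrm i$. By (F1), it takes values in $\mathbb H=\{\operatorname{Re}w>0\}$ and satisfies

$$
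|\psi(w)-w|\le 5\log(4m),\qquad \int_0^{2\pi}|\psi'(\mathrm it)|\,dt\ge m^{\gamma-\eta}/5 .
$$

**Iteration.** Let $b=\lceil m\log^2m\rceil$ and $\psi_s(w)=\psi(sw)/s$. Define

$$
\Psi_j=\psi_1\circ\psi_b\circ\dots\circ\psi_{b^j},\qquad I_j=\int_0^{2\pi}|\Psi_j'(\mathrm it)|\,dt .
$$

Then $\Psi_j$ maps $\{\operatorname{Re}w>-ab^{-j}\}$ univalently into $\mathbb H$ and commutes with translation by $2\pi\mathrm i$. It moves points by at most $10\log(4m)$.

We have $\Psi_{j+1}(w)=\psi(\Psi_j(bw)/b)$. As $t$ ranges over an interval $J$ of length $2\pi/b$, the points $\mathrm it$ and $\Psi_j(\mathrm ibt)/b$ stay in a set of diameter $O(1/(m\log m))$. For large $m$, (F1) therefore gives

$$
\int_J|\Psi_{j+1}'(\mathrm it)|\,dt\ge\frac12\max_{t\in J}|\psi'(\mathrm it)|\cdot\frac{I_j}{b}\ge\frac{I_j}{4\pi}\int_J|\psi'(\mathrm it)|\,dt .
$$

Thus $I_{j+1}\ge I_0I_j/(4\pi)$. Fix $m$ so large that this implies $I_j\ge b^{(\gamma-2\eta)j}$ for all $j$.

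Fix an integer $l$ with $(4m)^{10/l}<1+\delta/2$. Take the largest $j$ for which $n:=2mlb^j\le N^{1-2\eta}$, and define

$$
\Phi(e^w)=\exp\big(\Psi_j(lw)/l\big).
$$

The function $\Phi$ is univalent on $|z|>e^{-1/n}$ and fixes $\infty$. It satisfies $1<|\Phi(z)|\le(1+\delta/2)|z|$. So $\Phi(\mathbb T)$ bounds a Jordan domain $\Omega\supset\mathbb D$, and its length is at least $I_j\ge N^{\gamma-4\eta}$.

**Interior map.** Let $F:\Omega\to\mathbb D$ be conformal with $F(0)=0$. The function $U(v)=-\log|F(e^{v/l})|$ is positive and harmonic off $\Psi_j(\overline{\mathbb H})$. With $\Psi_{-1}=\mathrm{id}$, put

$$
u_i=\inf\{U(\Psi_i(w)):\operatorname{Re}w=-ab^{-i}/2\},\qquad -1\le i\le j .
$$

The Schwarz lemma gives $|F(x)|\le|x|$ on $\mathbb D$, so $u_{-1}\ge ab/(2l)$.

For $i<j$ we have $\Psi_j(\overline{\mathbb H})\subset\Psi_i(b^{-i-1}\psi(\overline{\mathbb H}))$. Hence $v\mapsto U(\Psi_i(b^{-i-1}v))$ is positive and harmonic on

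$$
Y=\{\operatorname{Re}v>-ab\}\setminus\psi(\overline{\mathbb H}).
$$

Its infimum is $u_i$ on the line $\operatorname{Re}v=-ab/2$, and $u_{i+1}$ on the curve $\psi(-a/2+\mathrm i\mathbb R)$. The domain $Y$ is connected, $2\pi\mathrm i$-periodic and independent of $i$ and $N$. Harnack's inequality gives $u_{i+1}\ge cu_i$. Since $j=O(\log N)$, there is $C_0$ such that

$$
-\log|F|\ge\beta=N^{-C_0}\quad\text{on }\Phi(e^{-1/(2n)}\mathbb T).
$$

Extend $F$ univalently by reflection, setting $F(\Phi(z))=1/\overline{F(\Phi(1/\bar z))}$ for $1<|z|<e^{1/n}$. The Schwarz lemma for $F^{-1}$ gives $|F(x)|\ge|x|/2$ on $\Omega$, so the extension is bounded by $2$.

Let $K\subset(1+\delta)\mathbb D$ be the closed region bounded by $\Phi(e^{1/(2n)}\mathbb T)$. On $\partial K$ we have $|F|\ge1+\beta$. Hence $f=F^{-1}$ maps $(1+\beta)\mathbb D$ into $K$, which proves (I) and (II).

**Approximation.** For $x\in K$,

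$$
F(x)=\frac1{2\pi\mathrm i}\int_{|z|=e^{3/(4n)}}F(\Phi(z))\frac{\Phi'(z)}{\Phi(z)-x}\,dz,\qquad
\frac{\Phi'(z)}{\Phi(z)-x}=\sum_{\nu\ge0}\frac{F_\nu(x)}{z^{\nu+1}},
$$

where $F_\nu$ is the Faber polynomial of degree $\nu$. On $|z|=e^{5/(8n)}$ the kernel has modulus at most $32n$, by (F1). Cauchy's estimate then bounds the contribution of the $\nu$-th term to $F(x)$ by $Cne^{-\nu/(8n)}$. Truncation at degree $N^{1-\eta}$ leaves an error of at most $Cn^2\exp(-N^\eta/8)$, which proves (III). ∎

#### 4.2.2 A Funnel

Next we make all trajectories from the inner disk approach $f(\mathbb T)$ so closely that they follow its folds.

**Lemma 3.** *There is $A$ such that, for all large $N$, some polynomial $P$ of degree $N$ has the following properties.*

*(I) Its zeros lie in $\mathbb D$, at mutual distances at least $N^{-A}$.*

*(II) Let $z:[0,\infty)\to\mathbb C$ be a $C^1$ curve with $|z(0)|\le1-\delta$. Suppose that $|z'+\overline{P'(z)/P(z)}|\le N^{-A}$ whenever $z$ is at distance at least $N^{-A}$ from the zeros. Then $z$ travels a distance of at least $N^{\gamma-\eta}$ before it comes within $N^{-A}$ of a zero.*

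*Proof.* It suffices to obtain zeros in $(1+4\delta)\mathbb D$ and distance $N^{\gamma-5\eta}$. Rescaling space and time, and adjusting $\eta,\delta,A$, then gives the statement. Take $f,F_*,\beta$ from Lemma 2. Constants denoted by $C$ will not depend on $A$.

**Coordinates.** For real $L$, the map

$$
Z(w)=\frac{e^{w+L}-\mathrm i}{e^{w+L}+\mathrm i},\qquad w=s+\mathrm it,
$$

takes the strip $0<t<\pi$ onto $\mathbb D$ and the real axis into $\mathbb T$. It is univalent for $-\pi/2<t<3\pi/2$. There is $M=M(\delta)$, independent of $L$, such that the image of

$$
U=\{|s+L|\le M,\ \ 1/M\le t\le\pi-1/M\}
$$

contains $(1-\delta)\overline{\mathbb D}$. Fix $L=M+200$ and put $g=f\circ Z$. Since $|f^{-1}(x)|\le|x|$ on $\mathbb D$, the set $g(U)$ also contains $(1-\delta)\overline{\mathbb D}$.

The arc $Z([1,2])$ is fixed. After rotating the variable of $f$, and $F_*$ accordingly, we may assume

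$$
\int_1^2|g'(s)|\,ds\ge cN^{\gamma-4\eta}.\tag{4}
$$

**Model flow.** Put $k=2\log(1/\beta)$. Define an entire function $H$, real on the real axis, by $H(0)=0$ and

$$
H'(w)=\frac{e^{kw}-1}{w}=\int_0^ke^{vw}\,dv .
$$

The funnel is

$$
\mathcal F=\big\{-2L\le s\le2,\ \ 0\le t\le\min\{\pi,\max(1/k,-s/4)\}\big\}.
$$

Its interior contains $U$. We estimate $H'$ on two parts of it.

- Where $s\le-4/k$, we have $|e^{kw}|\le e^{-4}$ and $|\arg(-w)|\le1/4$. Thus $|\arg H'|\le1$ and $\operatorname{Re}H'\ge1/(2|s|)$.
- Where $s\ge-4/k$, we have $t\le1/k$. The integral formula gives $|\arg H'|\le1$ and $\operatorname{Re}H'\ge\frac12\int_0^ke^{vs}dv\ge k/10$. For $s\ge1$ it gives $\operatorname{Re}H'\ge e^k/4$.

Now $\operatorname{Im}H(s+\mathrm it)=\int_0^t\operatorname{Re}H'(s+\mathrm iv)\,dv$. Hence $\operatorname{Im}H=0$ on the lower edge of $\mathcal F$, and $\operatorname{Im}H\ge1/10$ on the part of the upper edge where $t<\pi$. On $U$ we have $|H'|\le1.02/200$, so

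$$
\frac1{4LM}\le\operatorname{Im}H\le\frac1{50}\quad\text{on }U.\tag{5}
$$

**Polynomial.** Let $\kappa=e^{-4k}=\beta^8$. On the fixed rectangle $[-2L-1,3]\times[-1,\pi+1]$ we have $\kappa H=o(1)$. By (F2), some polynomial $T$ of degree at most $\log^2N$ approximates $\exp(-\kappa H\circ Z^{-1})$ with negligible error on a fixed neighborhood of $Z([-2L,2]\times[0,\pi])$. Set

$$
P_0(z)=T(F_*(z))+\Big(\frac{z}{1+2\delta}\Big)^N .
$$

The polynomial $T$ is bounded on a fixed disk, and $|F_*|\le2$ on $\mathbb D$. So the first summand is at most $e^{C\log^2N}$ on $\mathbb D$. Its degree is $o(N)$, so it is at most $e^{C\log^2N}|z|^{o(N)}$ outside $\mathbb D$. Therefore $P_0$ has degree $N$ and all its zeros lie in $(1+3\delta)\mathbb D$. The second summand is negligible on $(1+\delta)\mathbb D$.

On the $c\beta$-neighborhood of $\mathcal F$, the map $g$ is univalent, and $N^{-C}\le|g'|\le N^C$ by (F1). On that neighborhood $\log P_0\circ g+\kappa H$ is negligible. Consequently its derivative is negligible on $\mathcal F$, and the zeros of $P_0$ are at distance at least $N^{-C}$ from $g(\mathcal F)$.

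Move the zeros, each by at most $N^{1-A}$, to distinct points of a grid of mesh $N^{-A}$. Keep the leading coefficient and call the result $P$. On $g(\mathcal F)$ this changes the logarithm and its derivative by at most $N^{C-A}$. For large $A$, the function $h=-\kappa^{-1}\log P\circ g$ therefore satisfies

$$
h=H+o(1),\qquad h'=(1+o(1))H'\qquad\text{on }\mathcal F .
$$

In particular, $|P'/P|\ge N^{-C}$ on $g(\mathcal F)$.

**Trajectories.** Write $z(\tau)=g(w(\tau))$ with $w(0)\in U$, until $w$ first meets $\partial\mathcal F$. The hypothesis on $z$ gives

$$
\frac{d}{d\tau}h(w)=\kappa^{-1}|P'/P|^2(1+\vartheta),\qquad|\vartheta|\le N^{C-A}.\tag{6}
$$

Thus $\operatorname{Re}h$ increases at a rate bounded below, and $w$ meets $\partial\mathcal F$ in finite time. Since $|h|\le N^C$, the total change of $\operatorname{Im}h$ is $o(1)$ for large $A$. By (5), $0<\operatorname{Im}H(w)<1/10$ throughout. This excludes the lower edge and the part of the upper edge where $t<\pi$.

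By (6), $\arg w'=-\arg H'+o(1)$. Hence $s$ increases, which excludes the left edge. On the edge $t=\pi$ the direction of $w'$ is that of $-w$, up to $o(1)$, and so points strictly downward. Therefore $w$ leaves through $s=2$.

While $1\le s\le2$, we have $te^k/4\le\operatorname{Im}H<1/10$, so $t\le\beta^2$. By (F1), $|g'(w)|\ge|g'(s)|/2$ there. By (4), the curve $z$ travels at least $N^{\gamma-5\eta}$ inside $g(\mathcal F)$. ∎

**Theorem 4.** *For $\eta,\delta\in(0,1)$ there are $A_0,N_0$ with the following property. If $N\ge N_0$ and $c_{\max}\ge N^{A_0}\max(r,r_{\min})$, then there are $N$ goal regions of radius $r_{\min}$ satisfying (2) for which, with all agents active,*

$$
\ell\ge N^{\gamma-\eta}c_{\max}.
$$

*This holds for every $\varepsilon\in(0,r_{\min}^2]$ and every connected initial state with $|y(0)|\le(1-\delta)c_{\max}$.*

*Proof.* Take $P$ and $A$ from Lemma 3, and put $A_0=4A+3$. Let the goal centers be $c_{\max}$ times the zeros of $P$. Then (2) holds.

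We have $\Delta\le N^{1-A_0}$ at all times, and $\varepsilon/c_{\max}^2\le N^{-2A_0}$. With $\varrho=N^{-A}$, the right side of (3) is at most $N^{-A}$, so Lemma 3 applies to the normalized centroid. As long as it stays $N^{-A}$ away from the zeros, every agent is at distance at least $N^{-A}c_{\max}-Nr>r_{\min}$ from every goal center. ∎

**Remark 1.** The proof uses only that the coupling forces sum to zero and keep the diameter below $Nr$. Replacing the coupling in (1) by any other one with these properties does not remove the detour.

### 4.3 Travel Distance Analysis

A descent path of $|P|$ is short wherever $\log|P'|$ is nearly linear. We bound the total size of the places where linearity fails by associating them with zeros of auxiliary polynomials.

We use the following *normalization*. Let $q\ne0$ have degree at most $N$. Replace each factor $1-z/a$ with $|a|>4$ by $1-z/a+(z/4)^k$, where $k=\lceil\log_2N\rceil+4$. The new polynomial has degree $O(N\log N)$ and all its zeros lie in $B(0,8)$. For $|z|\le2$, its modulus is between $|q|/2$ and $2|q|$.

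#### 4.3.1 Counting Zeros with Slow Growth

Write $M_q(z,s)=\max_{|w-z|\le s}\log|q(w)|$. This is convex in $\log s$.

The next proof uses the wringing deformation of Branner and Hubbard [7]. Reducing to a connected set by a deformation and the maximum principle follows Eremenko and Hayman [11] and Binder, Makarov and Smirnov [6].

**Lemma 5.** *Let $q\neq0$ have degree at most $N$, and let $K\ge2$. Let $B(z_j,\rho)\subset B(0,2)$, $1\le j\le J$, be disjoint disks with*

$$
q(z_j)=0,\qquad M_q(z_j,\rho)-M_q(z_j,\rho/2)\le K .
$$

*Then $J\rho\le CK^3N^{\gamma+\eta}$.*

*Proof.* After normalization, which increases $K$ by at most $2$, we may assume that $q$ is monic of degree $n=O(N\log N)$ with zeros in $B(0,8)$. Let $u=\log|q|$.

**Wells.** Put $s=c\rho/K^3$ and $a_j=M_q(z_j,s)$. Let $W_j$ be the component of $\{u<a_j\}$ containing $B(z_j,s)$. If $W_j$ reached the circle $|z-z_j|=\rho/2$, then the Schwarz lemma, (F3) and convexity would give

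$$
\log2\le M_q(z_j,2s)-a_j\le C\sqrt{s/\rho}\;K\log(\rho/s).
$$

This is false for small $c$. So the $W_j$ have disjoint closures. Around each zero of $q$ not yet covered, add a small component $W_j$ of some set $\{u<a_j\}$, with $j>J$, keeping the closures disjoint.

Let $a_*=n\log24$ and $D=\{u<a_*\}$. Then $B(0,16)\subset D\subset B(0,32)$, and $a_j<a_*$ for all $j$. All critical points of $q$ lie in $D$. Hence there is a conformal map $\chi(\zeta)=24\zeta+O(1)$ from $|\zeta|>1$ onto the exterior of $\overline D$, with $q(\chi(\zeta))=e^{a_*}\zeta^n$.

**Deformation.** Define a Lipschitz function $v$ to be $0$ off $D$, to be $u-a_*$ on $D\setminus\bigcup W_j$, and to be $a_j-a_*$ on $W_j$. For $\operatorname{Re}\lambda>0$, put

$$
G_\lambda=e^{-a_*}\,q\,e^{(\lambda-1)v}.
$$

Almost everywhere $\bar\partial G_\lambda=\mu_\lambda\partial G_\lambda$, where

$$
\mu_\lambda=\frac{\lambda-1}{\lambda+1}\cdot\frac{\overline{q'/q}}{q'/q}\quad\text{on }D\setminus\bigcup W_j,\qquad\mu_\lambda=0\quad\text{elsewhere}.
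$$

By (F4), $G_\lambda=q_\lambda\circ h_\lambda$ with $q_\lambda$ entire and $h_1=\mathrm{id}$. We have $|G_\lambda|<1$ on $D$, and $\frac1{24}h_\lambda\circ\chi\in\Sigma$. Therefore

$$
\Gamma_\lambda:=\{|q_\lambda|=e\}=h_\lambda(\chi(e^{1/n}\mathbb T))
$$

is a Jordan curve of length at most $24\Lambda(n)$ that encloses $h_\lambda(D)$.

For $j\le J$, let $r_j$ be the distance from $h_\lambda(z_j)$ to $\partial h_\lambda(W_j)$. By (F1) and (F4), $s|h_\lambda'(z_j)|\le4r_j\le256$. Thus

$$
S(\lambda)=s\sum_{j\le J}|h_\lambda'(z_j)|
$$

is bounded and subharmonic on $\operatorname{Re}\lambda>0$, and $S(1)=Js$.

**Boundary estimate.** Choose $\lambda_0\in(0,1)$ with $\lambda_0(a_*-a_j)\le1$ for all $j$, and let $\operatorname{Re}\lambda=\lambda_0$. Then $|q_\lambda|\ge1/e$ on $\partial h_\lambda(W_j)$, while $q_\lambda(h_\lambda(z_j))=0$. Since $8>e^2$, the Schwarz lemma shows that $\Gamma_\lambda$ meets $B(h_\lambda(z_j),8r_j)$. The curve also encloses $B(h_\lambda(z_j),r_j)$, so it has length at least $r_j$ in $B(h_\lambda(z_j),9r_j)$.

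The disks $B(h_\lambda(z_j),r_j)$ are disjoint. Within one dyadic range of radii, their ninefold dilates have bounded overlap, so these radii sum to at most $C\Lambda(n)$. The radii below $1/n$ sum to at most $1$, because $J\le n$. Hence $S\le C\Lambda(n)\log(2n)$ on the line $\operatorname{Re}\lambda=\lambda_0$.

The maximum principle for bounded subharmonic functions on a half-plane gives the same bound for $S(1)=Js$. The lemma follows from the definition of $\gamma$. ∎

#### 4.3.2 Counting Failures of Linearity

To apply Lemma 5 where a potential varies strongly, we scale the potential down by discarding zeros. This is a simple form of the approximation of subharmonic functions by logarithms of moduli, compare [18]. We prove it by Beck–Fiala rounding [2].

**Lemma 6.** *Let $p$ be monic of degree at most $N$, with zeros in $B(0,8)$, and let $0<\theta\le1$. Then $p$ has a monic divisor $q$ such that*

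$$
\big|\log|q(z)|-\theta\log|p(z)|\big|\le C\log^3N
$$

*for all $z\in B(0,2)$ at distance at least $N^{-100}$ from the zeros of $p$.*

*Proof.* Subdivide $[-8,8)^2$ dyadically until the side is at most $N^{-100}/4$. A square $Q$ has center $z_Q$ and side $s_Q$. Form a real matrix with one column for each zero $a$, counted with multiplicity. Its rows are the real and imaginary parts of

$$
\mathbf 1_{a\in Q}\big((a-z_Q)/s_Q\big)^k,\qquad k\ge0 .
$$

Every column has $\ell^1$-norm at most $T=C\log N$.

Give each zero the weight $\theta$. Call a row heavy if its $\ell^1$-norm on the columns with fractional weight exceeds $T$. While such columns exist, they outnumber the heavy rows. So we can vary their weights, preserving all heavy row sums, until one more weight reaches $0$ or $1$. Repeat until no weight is fractional. A row sum changes only after the row has ceased to be heavy, and thus by at most $T$ in total. Let $q$ have the zeros of weight $1$.

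Given $z$, the maximal squares with $|z-z_Q|\ge2s_Q$ are disjoint and cover the zeros. There are $O(1)$ of each size. On each of them,

$$
\log|z-a|=\log|z-z_Q|-\operatorname{Re}\sum_{k\ge1}\frac1k\Big(\frac{s_Q}{z-z_Q}\Big)^k\Big(\frac{a-z_Q}{s_Q}\Big)^k .
$$

So each of these $O(\log N)$ squares contributes an error $O(T\log N)$. ∎

Let $p$ be as in Lemma 6, let $u=\log|p|$, and let $\eta\le1/2$. Let $X$ be the set of points of $\mathbb D$ at distance at least $N^{-2}$ from the zeros of $p$. For $w\in X$, put

$$
\lambda_w=\frac{p'(w)}{p(w)},\qquad
\omega_w(s)=\max_{|z-w|\le s}\big[u(z)-u(w)-\operatorname{Re}\big(\lambda_w(z-w)\big)\big].
$$

The *linearity radius* $\rho_w$ is the largest number in $(0,N^{-\eta}]$ such that

$$
\omega_w(s)\le(1+|\lambda_w|)\,s^{1+\eta}\qquad\text{for all }s\le\rho_w.\tag{7}
$$

For large $N$ we have $|\lambda_w|\le N^3$ and $\omega_w(1)\le N^4$. Also $\omega_w(s)\le N^5s^2$ for $s\le N^{-2}/2$, so $\rho_w\ge N^{-10}$.

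In what follows, $N$ is large in terms of $\eta$, and the constants in exponents $O(\eta)$ are absolute.

**Lemma 7.** *If $w_1,\dots,w_J\in X$ have mutual distances at least $\rho$ and linearity radii in $[\rho,2\rho)$, then $J\rho\le N^{\gamma+O(\eta)}$.*

*Proof.* If $2\rho>N^{-\eta}$, the bound $J\le C/\rho^2$ suffices. Otherwise equality holds in (7) at $s=\rho_{w_j}$. Write $\omega_j,\lambda_j$ for the data at $w_j$.

**Choice of scale.** We have $\omega_j(2\rho)\ge N^{-15}$ and $\omega_j(1)\le N^4$. So there is $S=2\rho\cdot8^i$, with $0\le i\le20/\eta$, for which $\omega_j(8S)\le N^\eta\omega_j(S)$. At the cost of a factor $C\log N$ in $J$, assume that:

- $S$ is the same for all $j$;
- $\omega_j(S)\in[m,2m]$ for a common $m>0$;
- the disks $B(w_j,8S)\subset B(0,2)$ are disjoint.

Equality in (7) gives $1+|\lambda_j|\le2m\rho^{-1-\eta}$. Since $S\le C\rho$, there is a constant $\alpha=\alpha(\eta)>0$ with

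$$
|\lambda_j|S\le N^{11\eta}m,\qquad\omega_j(\alpha S)\le\alpha m/100 .\tag{8}
$$

**Thinning.** Put $\theta=\min(1,N^\eta/m)$ and $\mu=\theta m\le N^\eta$. If $\theta=1$, take $q=p$. Otherwise take $q$ from Lemma 6. In both cases the approximation error is $o(\mu)$. Consider the subharmonic functions

$$
v_j(z)=\log|q(z)|-\theta u(w_j)-\theta\operatorname{Re}\big(\lambda_j(z-w_j)\big).
$$

Outside a set of radii $s\le 8S$ of measure $2N^{-99}$, the maximum of $v_j$ on $|z-w_j|=s$ equals $\theta\omega_j(s)+o(\mu)$. By the maximum principle,

$$
v_j(w_j)=o(\mu),\qquad
\sup_{B(w_j,\alpha S/2)}v_j\le\frac{\alpha\mu}{50},\qquad
\sup_{B(w_j,2S)}v_j\ge\frac\mu2,\qquad
\sup_{B(w_j,7S)}v_j\le3N^\eta\mu .\tag{9}
$$

**Indices for which $q$ has a zero $z_j\in B(w_j,3S)$.** By (8) and (9), $\log|q|\le\log|q(w_j)|+N^{O(\eta)}$ on $B(w_j,7S)$. Hence $M_q(z_j,4S)-M_q(z_j,3S)\le N^{O(\eta)}$. By convexity, Lemma 5 applies with radius $S$ and $K=N^{O(\eta)}$. There are at most $N^{\gamma+O(\eta)}/S$ such indices.

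**The remaining indices.** Here $v_j$ is harmonic on $B(w_j,3S)$, and $R_j:=2\partial v_j=q'/q-\theta\lambda_j$ is analytic there. The Borel–Carathéodory inequality and (9) give

$$
|R_j(w_j)|\le\frac{\mu}{10S},\qquad |R_j|\le\frac{CN^\eta\mu}{S}\quad\text{on }B(w_j,5S/2).
$$

The lower bound in (9) forces $|R_j|\ge\mu/(5S)$ somewhere in $B(w_j,2S)$. Thus $|R_j'(\zeta_j)|\ge\mu/(20S^2)$ at some $\zeta_j\in B(w_j,2S)$. By Cauchy's estimate for $R_j''$,

$$
|R_j'-R_j'(\zeta_j)|\le|R_j'(\zeta_j)|/2\quad\text{on }B(\zeta_j,2t),\qquad t=cSN^{-\eta}.\tag{10}
$$

So the image of $B(\zeta_j,t)$ under $q'/q$ contains a disk of radius $N^{-O(\eta)}\mu/S$. By (8), all these disks lie in $B(0,N^{O(\eta)}\mu/S)$. Comparing areas, some number $\xi$ belongs to a fraction $N^{-O(\eta)}$ of them.

For those indices, the polynomial

$$
q'-\xi q=q\cdot(q'/q-\xi)
$$

has a zero $z_j\in B(\zeta_j,t)$. On $B(z_j,t)$, the oscillation of $\log|q|$ is at most $N^{O(\eta)}$. By (10), $|q'/q-\xi|$ is there within a factor $2$ of $|R_j'(\zeta_j)||z-z_j|$. Hence Lemma 5 applies to $q'-\xi q$, with radius $t$ and $K=N^{O(\eta)}$. The number of remaining indices is therefore also at most $N^{\gamma+O(\eta)}/S$. ∎

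#### 4.3.3 Length of Descent Paths

Let $0<\sigma\le1$. A *$\sigma$-descent arc* of $P$ is a compact piecewise $C^1$ arc, parametrized by arclength, along which $\frac{d}{ds}|P|\le-\sigma|P'|$ almost everywhere. Steepest descent is the case $\sigma=1$. Since $|P|$ is monotone along the arc, every Borel subset $E$ of it satisfies

$$
\sigma\cdot\operatorname{length}(E)\cdot\inf_E|P'|\le\operatorname{diam}P(E).\tag{11}
$$

Bounding length through the smallest gradient in this way is also the starting point of [9].

**Theorem 8.** *For every $\eta>0$ there is $C_\eta$ with the following property. If $\Gamma$ is a $\sigma$-descent arc of a nonconstant polynomial $P$ of degree at most $N$, then for every disk $B$ of radius $R$,*

$$
\operatorname{length}(\Gamma\cap B)\le C_\eta\,\sigma^{-1}N^{\gamma+\eta}R .
$$

*Proof.* Let $\Theta$ be the supremum of $\operatorname{length}(\Gamma\cap B)/R$ over all disks. It is finite, because $\Gamma$ is a finite union of Lipschitz graphs. After an affine change of variable, $\operatorname{length}(\Gamma\cap\mathbb D)\ge\Theta/2$.

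Let $p$ be the normalization of $P'$, and scale $P$ so that $p$ is monic. Increase $N$ by a logarithmic factor so that $\deg p\le N$. We may assume that $\eta$ is small and $N$ is large. The set $\mathbb D\setminus X$ is covered by $N$ disks of radius $N^{-2}$, which carry length at most $\Theta/N$. Hence

$$
\Theta\le4\operatorname{length}(\Gamma\cap X).
$$

Split $\Gamma\cap X$ into $O(\log^2N)$ Borel classes. In each class, $\rho_w\in[\rho,2\rho)$ and $|\lambda_w-\lambda|\le(1+|\lambda|)/100$, for fixed $\rho$ and $\lambda$. By Lemma 7, applied to a maximal $\rho$-separated subset, a class is covered by $N^{\gamma+O(\eta)}/\rho$ disks of radius $\rho/100$.

Let $E$ be the part of a class in one such disk $B(z_0,\rho/100)$. We claim that $\operatorname{length}(E)\le C\rho/\sigma$. Since $\rho^\eta=o(1)$, (7) gives, for $w\in E$ and $|z-w|\le\rho$,

$$
u(z)\le u(w)+\operatorname{Re}\big(\lambda(z-w)\big)+\frac{1+|\lambda|}{50}|z-w| .\tag{12}
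$$

If $|\lambda|\rho\le1$, then $|P'|\le C\inf_E|P'|$ on the whole disk. So $\operatorname{diam}P(E)\le C\rho\inf_E|P'|$, and (11) proves the claim.

If $|\lambda|\rho>1$, put $z_*=z_0-\frac\rho2\bar\lambda/|\lambda|$. On the segment from any $w\in E$ to $z_*$, (12) gives $u(z)\le u(w)-\frac12|\lambda||z-w|$. Integrating $P'$ along this segment yields

$$
|P(w)-P(z_*)|\le Ce^{u(w)}/|\lambda| .
$$

By (11), each set $E\cap\{k\le u<k+1\}$, $k\in\mathbb Z$, has length at most $C/(\sigma|\lambda|)$. By (12), at most $3|\lambda|\rho$ of these sets are nonempty. The claim follows again.

Summing over disks and classes gives $\Theta\le\sigma^{-1}N^{\gamma+O(\eta)}$. As $\eta$ is arbitrary, this proves the theorem. ∎

**Remark 2.** By Lemma 3, the exponent $\gamma$ cannot be lowered, even for $\sigma=1$ and zeros in $B$.

**Remark 3.** Theorem 8 also improves the bound $\pi N$ of [14] for the problem of Erdős. Let $f=\prod_{j\le N}(z-a_j)$ with $|a_j|\le1$. As observed in [14], $g=\prod_j(1-\bar a_jz)$ satisfies $|f|\le|g|$ on $\overline{\mathbb D}$. Also $g(0)=1$, and $g$ has no zero in $\mathbb D$. Follow a steepest-descent path of $|g|$ from $0$, or a radius if $g$ is constant. It reaches $\mathbb T$ inside $\{|f|\le1\}$, with length at most $N^{\gamma+o(1)}$.

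We can now return to the agents.

**Theorem 9.** *Fix $\eta>0$ and goals satisfying (2) for $N_a\ge1$ active agents. For every connected initial state whose centroid lies in the workspace, outside a null set that depends only on the goals,*

$$
\limsup_{\varepsilon\to0}\ \ell\le C_\eta N_a^{\gamma+\eta}c_{\max}.
$$

*Proof.* Let $z_0(\tau)$ solve $z_0'=-\overline{P'(z_0)/P(z_0)}$ with $z_0(0)=y(0)/c_{\max}$. It stays in $\mathbb D$, because $\operatorname{Re}(zP'/P)>0$ on $\mathbb T$. Along it, $\arg P$ is constant.

Exclude the null set of starting points that $P$ maps to $0$ or to a ray from $0$ through a critical value. Put $\varrho=r_{\min}/c_{\max}$. Then $z_0$ comes within $\varrho/4$ of a zero at a first time $\tau_1<\infty$. Otherwise this bounded gradient trajectory would accumulate at a critical point, whose value would lie on the same ray. By Theorem 8, $z_0([0,\tau_1])$ has length at most $C_\eta N_a^{\gamma+\eta}$.

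In the rest of the proof, constants may depend on the instance and the initial state, but not on $\varepsilon$. Before $T_f$, every active agent has $|p_i|>r_{\min}$, so $|d_ip_i|=O(\varepsilon^2)$. Since $h_{ij}\ge r^{-2}$ and $G(t)$ contains the connected graph $G(0)$, the vector $\mathbf e=(x_i-y)_i$ satisfies

$$
\tfrac{d}{dt}\|\mathbf e\|\le-c\|\mathbf e\|+O(\varepsilon^2).
$$

Up to time $\min(T_f,1/\varepsilon)$, the centroid travels $O(\varepsilon)$ and $\tau=O(\varepsilon)$. From time $1/\varepsilon$ until $T_f$, we have $\Delta=O(\varepsilon^2)$. So $z$ stays at least $\varrho/2$ from the zeros, and the error in (3) is $O(\varepsilon)$.

By Gronwall's inequality, $z-z_0$ and its $\tau$-derivative are $O(\varepsilon)$ during this second phase, as long as $\tau\le\tau_1$. For small $\varepsilon$ the phase cannot extend beyond $\tau_1$, because $z_0(\tau_1)$ is within $\varrho/4$ of a zero. Hence $\ell/c_{\max}\le\operatorname{length}z_0([0,\tau_1])+O(\varepsilon)$. ∎

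**Corollary 10.** $\mathcal L(N)=N^{\gamma+o(1)}$.

*Proof.* Theorem 4 with $\delta=1/4$ covers $9/16$ of the starting points, which gives the lower bound. For each instance, Theorem 9 and dominated convergence show that the fraction of starting points with $\ell>2C_\eta N^{\gamma+\eta}c_{\max}$ tends to $0$ with $\varepsilon$. This gives the upper bound. ∎

With the bounds on $\gamma$ from [4, 5], we get $N^{0.23}<\mathcal L(N)<N^{0.25}$ for all large $N$.

## 5. Conclusion and Future Work

The convergence guarantee of [13] cannot be supplemented by a travel bound proportional to the workspace radius and independent of the team size. For suitable goals in a polynomially large workspace, a detour of factor $N^{\gamma-\eta}$ occurs for every tuning and from every starting point outside a thin rim. For sufficiently small $\varepsilon$ and almost every starting point, no larger exponent occurs.

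The results are asymptotic, and we have not estimated the team size at which the detours become significant. The upper bound for the controller is proved only in the limit $\varepsilon\to0$. Whether it holds uniformly over all admissible $\varepsilon$ remains open, as does the worst-case order of the total distance needed to serve all $N$ goals.
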